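# Unconditionally Rational Learning Algorithms in Repeated Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is perfectly rational if no agent gains by abandoning it while the others keep to it. Bajaj, Das, Vorobeychik and Gupta proposed perfectly rational versions of fictitious play and regret matching for two agents. Their guarantees require self-play to pay each agent at least its pure minimax value, and their convergence guarantee for regret matching allows a failure probability. We remove both restrictions, in every two-agent game and every polymatrix game. Our version of fictitious play uses exactly the actions of fictitious play, reordered within windows that may grow arbitrarily slowly; windows of fixed length do not suffice. Our version of regret matching stays within $O(T^{-1/2})$ of the empirical play of regret matching almost surely. Both are perfectly rational after every history. For arbitrary $n$-agent games, we characterize the learning dynamics that can be reproduced with this guarantee. Finally, when agents cannot see each other's payoffs, the best constant for our stronger notion of rationality is exactly $n$.

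## 1. Introduction

Convergence results for multi-agent learning usually concern self-play, in which all agents run a prescribed algorithm. Fictitious play (Brown, 1951; Robinson, 1951) and regret matching (Hart & Mas-Colell, 2000) are the standard examples. A self-interested agent will run the prescribed algorithm only if it has no better one. Brafman & Tennenholtz (2002) therefore asked that the algorithms themselves be in equilibrium, and constructed algorithms with this property.

Bajaj et al. (2024) asked whether this can be achieved while keeping the behavior of the classical dynamics. They introduced the *rationality ratio*, the factor by which a deviation multiplies an agent's long-run payoff, and showed that it is unbounded for fictitious play and regret matching. Their main results (Theorems 4.4 and 4.5 there) concern two-agent versions of these dynamics that detect and punish deviations. They state that the ratio is at most one provided that

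$$v_i^{p}:=\min_{a_{-i}}\max_{a_i}R_i(a_i,a_{-i})\ \le\ \text{the self-play payoff of agent } i. \tag{1}$$

They also state that convergence to equilibrium is preserved, with probability $1-\delta$ in the case of regret matching.

Condition (1) excludes basic cases. In a constant-sum game without a pure saddle point, $v_1^p+v_2^p$ exceeds the total payoff, so (1) fails for some agent under every algorithm. Better punishments alone do not solve the problem. Fictitious play can pay less than the *mixed* minimax value. Under regret matching, an agent can steer the long-run outcome by choosing a single action that it was supposed to draw at random. The agents could instead learn the game and compute a Nash equilibrium, but that discards the dynamics. We ask whether the dynamics can be kept in every game, including games in which they do not converge.

We prove the following.

1. **Fictitious play (Theorem 4.3).** In every two-agent or polymatrix game, the agents can reorder their own fictitious play actions so that all have vanishing average regret. This gives a perfectly rational algorithm with no condition on the payoffs. Any allowance for reordering that tends to infinity suffices, and no constant allowance suffices for all games (Theorem 3.1).
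2. **Regret matching (Theorem 4.5).** In the same games, a perfectly rational algorithm reproduces the empirical play of regret matching almost surely and keeps its $O(\sqrt T)$ expected regret in self-play.
3. **Arbitrary dynamics (Theorems 4.4 and 4.6).** In any $n$-agent game, we give a necessary and sufficient condition for given dynamics to be reproducible by an algorithm that is perfectly rational after every history. Convergence to a Nash equilibrium can always be preserved.
4. **Imperfect monitoring (Theorem 4.7).** If each agent sees only its own payoffs, ratio $n$ is achievable. It is optimal for the strong notion of rationality defined in Section 2.

Several ingredients come from earlier work. The division into exploration, exploitation and punishment, and the treatment of unseen payoffs, follow Brafman & Tennenholtz (2002) and Bajaj et al. (2024). The latter authors have since announced a framework built on an arbitrary base algorithm (Bajaj et al., 2025); the statements we quote are from the 2024 version. Our punishments combine those of Aumann & Shapley (1994) and Abreu (1988). Jointly controlled lotteries go back to Aumann, Maschler and Stearns (see Aumann & Maschler, 1995).

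Among other related results, Brown et al. (2023) determine when no-swap-regret algorithms are in equilibrium with each other. Capitaine et al. (2026) use statistical tests to sustain a fixed mixed profile as an approximate equilibrium of a known discounted game. We need exact equilibrium along a random path whose limit an agent may try to influence. Fictitious play is known to have vanishing regret in continuous time, or when it switches actions rarely (Fudenberg & Levine, 1995; Monderer et al., 1997; Ostrovski & van Strien, 2014). Our reordering applies to every discrete-time trajectory. Its proof adapts the induction of Robinson (1951) to general-sum games, and has the exponent that Shapiro (1958) obtained for zero-sum games.

Section 2 gives the model. Section 3 shows that the two dynamics cannot be followed too closely. Section 4 presents the algorithms, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

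## 2. Model and Definitions

**Definition 2.1 (Stage Game).** A game $\mathcal G$ has $n\ge2$ agents. Agent $i$ has actions $A_i=\{1,\dots,m_i\}$, with $m_i\ge2$, and a payoff function $R_i:A\to(0,\infty)$, where $A=\prod_iA_i$. The game is *polymatrix* if $R_i(a)=\sum_{j\ne i}R_{ij}(a_i,a_j)$ for some functions $R_{ij}$.

Every two-agent game is polymatrix. We write $K=|A|$ and $M=\max_{i,a}R_i(a)$, and extend $R_i$ linearly to vectors indexed by $A$. The *minimax value* of agent $i$ is

$$v_i=\min_{x_{-i}\in\prod_{j\ne i}\Delta(A_j)}\ \max_{b\in A_i}R_i(b,x_{-i})\ \le\ v_i^p .$$

The polytope $C=\{q\in\Delta(A):R_i(q)\ge v_i\text{ for all }i\}$ contains every Nash equilibrium, so it is nonempty.

The game is played in rounds $1,2,\dots$. Each agent initially knows the action sets and its own index, but neither the payoffs nor a bound on them. Except in Theorem 4.7, monitoring is *perfect*: all realized actions and payoffs are observed. An *algorithm* assigns to each agent a mixed action after each history it may observe. The agents randomize independently and have no correlation device.

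For a sequence of action profiles, $N_T(a)$ is the number of occurrences of $a$ in the first $T$ rounds. The empirical distribution is $z_T=N_T/T$, and $x_{i,T}$ is its marginal on $A_i$. A superscript identifies the sequence when necessary. Convergence always refers to these empirical frequencies.

Let $U_i^T(\mathcal A',\mathcal A\mid h)$ be the expectation of $R_i(z_T)$ when play begins with the finite history $h$, after which agent $i$ uses $\mathcal A'$ and the others use $\mathcal A$. Let $U_i(\mathcal A',\mathcal A)$ be its lower limit as $T\to\infty$ for the empty history.

**Definition 2.2 (Rationality).** Algorithm $\mathcal A$ is *$c$-rational in $\mathcal G$* if $U_i(\mathcal A',\mathcal A)\le c\,U_i(\mathcal A,\mathcal A)$ for all $i$ and $\mathcal A'$. It is *perfectly rational* if this holds with $c=1$. It is *strongly $c$-rational in $\mathcal G$* if, for all $i$, all $\mathcal A'$ and all histories $h$ of $\mathcal G$,

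$$\limsup_{T\to\infty}\big[U_i^T(\mathcal A',\mathcal A\mid h)-c\,U_i^T(\mathcal A,\mathcal A\mid h)\big]\le0 .$$

The deviation $\mathcal A'$ may depend on $\mathcal G$. The first notion is that of Bajaj et al. (2024), and the second implies it. Strong $1$-rationality also implies subgame perfection, so the punishments must be credible.

The *regret* of agent $i$ at a count vector $N$ is

$$\mathrm{Reg}_i(N)=\max_{b\in A_i}\sum_aN(a)\big[R_i(b,a_{-i})-R_i(a)\big].$$

This function is convex, and it is $M$-Lipschitz in the $\ell_1$ norm. In a polymatrix game, the average payoff of a fixed action depends only on the opponents' marginals. In such games, therefore,

$$R_i(z_T)\ge v_i-\mathrm{Reg}_i(N_T)/T. \tag{2}$$

For a sequence $X=(X_t)$ of profiles, put

$$W_i^t(b)=\sum_{s\le t}R_i(b,X_{-i,s}),\qquad \Phi_i^t=\max_bW_i^t(b).$$

In *fictitious play* (FP), $X_{i,t}$ maximizes $W_i^{t-1}$. Ties are broken by any commonly known deterministic rule. In *regret matching* (RM), agent $i$ plays $b$ in round $t$ with probability proportional to the positive part of $W_i^{t-1}(b)-\sum_{s<t}R_i(X_s)$. It plays uniformly if none of these numbers is positive.

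**Definition 2.3 (Plans).** A *plan* specifies, for each game, the law of a random sequence $X$ of profiles. An algorithm *reproduces* the plan in $\mathcal G$ if its self-play and $X$ can be defined on one probability space so that $\|z_T-z_T^X\|_1\to0$ almost surely.

The self-play of any algorithm is a plan, even if that algorithm needs to know the payoffs.

**Definition 2.4 (Sustainability).** A random sequence $X$ is *sustainable* in $\mathcal G$ if

$$\liminf_{T\to\infty}\mathbb E\big[R_i(z^X_T)\mid (X_1,\dots,X_s)=h\big]\ge v_i$$

for every agent $i$ and every prefix $h$ of positive probability, including the empty one.

**Definition 2.5 (Rearrangement).** Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. A sequence $Y$ is an *$\omega$-rearrangement* of $X$ if there are $t_0\ge0$ and permutations $\sigma_1,\dots,\sigma_n$ of the positive integers such that

$$Y_{i,t_0+t}=X_{i,\sigma_i(t)}\quad\text{and}\quad|\sigma_i(t)-t|\le\omega(t)\qquad\text{for all }i,t.$$

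The first $t_0$ rounds allow for exploration.

## 3. Irrationality of Following the Dynamics Too Closely

The results of this section hold whatever punishment is used. Part 1 of the first is the familiar miscoordination of fictitious play (Fudenberg & Kreps, 1993).

**Theorem 3.1.** *Let FP break ties in favor of the lowest action.*

1. *For every $c\ge1$, there is a two-agent game in which no $c$-rational algorithm reproduces FP.*
2. *For every constant $D\ge0$ and every $c<2$, there is a two-agent game in which no $c$-rational algorithm has self-play that is almost surely a $D$-rearrangement of FP.*

Say that an algorithm *$\delta$-follows RM* if its self-play consists of a fixed finite sequence of profiles, followed by a sequence whose law is within total variation distance $\delta$ of that of RM. An example is an algorithm that explores and then runs RM until a test with false alarm probability $\delta$ rejects.

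**Theorem 3.2.** *For every $c\ge1$, there are $\delta>0$ and a two-agent game in which RM satisfies (1) strictly for both agents, but no algorithm that $\delta$-follows RM is $c$-rational.*

The algorithm of Bajaj et al. (2024) holds each mixed action fixed for an epoch, so it is not literally of this form. Theorem 3.2 explains why we take the random draws away from the individual agents instead of testing them.

## 4. Rational Learning Algorithms

Our algorithms for perfect monitoring share three phases. Whenever the description leaves a choice, all agents resolve it by the same fixed rule.

**Exploration Phase.** In rounds $1,\dots,K$, the agents are instructed to play the profiles of $A$ in lexicographic order. If they obey, they all know $\mathcal G$.

**Exploitation Phase.** The agents then follow a *script*. In each round, the script either instructs a profile or calls for a *toss*. This decision depends only on $\mathcal G$, the round, and the outcomes of earlier tosses. In a toss, each agent plays action 1 or 2 with equal probability, and the outcome is the parity of the number of agents who play action 1. No single agent can bias this bit.

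An agent *offends* if it departs from an instructed profile. No action in a toss is an offence.

**Punishment Phase.** The first offence starts this phase, which lasts forever. If several agents offend at once, only the one with the smallest index is counted. For each agent $j$, let $q^j$ minimize $R_j$ over $C$, and let $y^j$ be a deterministic sequence of profiles whose empirical distribution converges to $q^j$. Let $\tilde R_j$ equal $R_j$ on the profiles played so far, and $0$ elsewhere.

> **Algorithm 1: Punishment phase with first offender $j$**
>
> 1. In an *ordinary round*, instruct the first profile that has never been played. If there is none, instruct the next term of $y^j$, and advance in $y^j$ if the instruction is obeyed.
> 2. If agent $l$ offends in ordinary round $t$, then rounds $t+1,\dots,2t$ are *minimax rounds* against $l$. All other rounds are ordinary.
> 3. In a minimax round against $l$, the other agents play a minimax profile for the current $\tilde R_l$, and $l$ plays action 1. No action in such a round is an offence.

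The sequence $y^j$ is needed only once the whole game is known.

**Lemma 4.1.** *Consider an algorithm of the above form. Suppose that its self-play in $\mathcal G$ is sustainable, and that the expected number of tosses in the first $T$ rounds of self-play is $o(T)$. Then the algorithm is strongly $1$-rational in $\mathcal G$.*

It remains to find scripts that satisfy this lemma and retain the given dynamics.

### 4.1. Rearranged Fictitious Play

The best payoff obtainable with a fixed action depends only on how often each opponent uses each action. The realized payoffs also depend on which actions are played together. The next lemma shows that one regrouping nearly closes the gap for all agents at once. Put $d=\sum_i(m_i-1)$.

**Lemma 4.2.** *Let $X$ be an FP sequence in a polymatrix game, and let $I=\{r+1,\dots,r+L\}$. There is a vector $\nu\in\mathbb Z_{\ge0}^A$ in which each agent uses each action exactly as often as it does in $X$ during $I$, and*

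$$R_i(\nu)\ \ge\ \Phi_i^{r+L}-\Phi_i^r-M\big(2d\,L^{1-1/d}+K\big)\qquad\text{for all }i.$$

The proof constructs $\nu$. It cuts $I$ into pieces such that the actions used in a piece are nearly best replies at its end. It then combines the agents' actions independently within each piece.

> **Algorithm 2: Rearranged Fictitious Play, $\mathsf F_\omega$**
>
> After exploration, set $t_1=1$. For $k=1,2,\dots$:
>
> 1. Set $L_k=\min\{t_k,\lfloor\omega(t_k)\rfloor+1\}$ and $t_{k+1}=t_k+L_k$.
> 2. Compute rounds $t_k,\dots,t_{k+1}-1$ of FP, and the vector $\nu$ of Lemma 4.2 for this block.
> 3. Give each profile $a$ with $\nu(a)>0$ the marks $1/\nu(a),2/\nu(a),\dots,1$. Instruct one profile per mark, in nondecreasing order of the marks.
>
> After any offence, switch to Algorithm 1.

**Theorem 4.3.** *Let $\omega$ be nondecreasing and unbounded. In every polymatrix game, and in particular in every two-agent game:*

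1. *$\mathsf F_\omega$ is strongly $1$-rational, and hence perfectly rational.*
2. *Its self-play is an $\omega$-rearrangement of the FP sequence $X$, and for all $i$ and $T$,*
$$\|x_{i,T}-x_{i,T}^X\|_1\le \frac{2(K+1+\omega(T))}{T}.$$
3. *In self-play, the positive part of every agent's regret is $o(T)$. It is $O(T^{1-\beta/d})$ if $\omega(t)=t^\beta$ with $0<\beta\le1$.*

For $\omega(T)=o(T)$, the action frequencies thus have the same limit points as those of FP, whether or not they converge. By Theorem 3.1, the assumption that $\omega$ is unbounded cannot be dropped.

### 4.2. Regret Matching and Other Dynamics

For a random plan, we would like to generate all the randomness by tosses. Simulating each round separately could use a constant fraction of the rounds for tosses, which would change the empirical play. We therefore sample only a coarse record of the plan.

Given a plan $X$, write down the profile $a$ each time its count reaches one of the squares $1,4,9,\dots$. This produces an infinite random sequence $V_1,V_2,\dots$ of profiles, which we call *milestones*. At most $\sqrt{KT}$ milestones occur by round $T$, and they determine the counts up to $O(\sqrt T)$.

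To draw from a distribution $p$ on $A$, we use the interval method (Han & Hoshi, 1997). Split $[0,1]$ into consecutive closed intervals of lengths $p(a)$, and read toss outcomes as binary digits. Stop as soon as the dyadic interval given by these digits lies in one of the intervals, and return the corresponding profile.

> **Algorithm 3: Rational version of a plan, $\mathsf R(X)$**
>
> After exploration, for $k=1,2,\dots$:
>
> 1. Use tosses to draw $V_k$ from its conditional law given $V_1,\dots,V_{k-1}$.
> 2. If this is the $j$th time that this profile has been drawn, instruct it for $2j-1$ rounds.
>
> After any offence, switch to Algorithm 1.

**Theorem 4.4.** *Let $X$ be any plan and $\mathcal G$ any $n$-agent game.*

1. *$\mathsf R(X)$ reproduces $X$ in $\mathcal G$. Under the coupling, $\|z_T-z_T^X\|_1=O(T^{-1/2})$ almost surely, and*
$$\mathbb E\|z_T-z_T^X\|_1\le(18+4\log_2K)\sqrt{K/T}\qquad\text{for all }T.$$
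2. *The following are equivalent:*
   - *(a) $X$ is sustainable in $\mathcal G$;*
   - *(b) $\mathsf R(X)$ is strongly $1$-rational in $\mathcal G$;*
   - *(c) some algorithm reproduces $X$ and is strongly $1$-rational in $\mathcal G$.*

   *If $X$ is deterministic, the equivalence also holds with "perfectly rational" in (c).*

For deterministic dynamics, the exact condition is therefore (1) with $v_i$ in place of $v_i^p$. For regret matching, no condition is needed.

**Theorem 4.5.** *In every polymatrix game, and in particular in every two-agent game:*

1. *$\mathsf R(\mathrm{RM})$ is strongly $1$-rational, and hence perfectly rational.*
2. *It reproduces RM at the rates of Theorem 4.4. Under the coupling, the two empirical distributions almost surely have the same limit points.*
3. *In self-play, the positive part of every agent's regret has expectation $O(\sqrt T)$.*

Even when a plan is not sustainable, its convergence to a Nash equilibrium can be kept. The next result applies in particular to every form of the generalized fictitious play of Bajaj et al. (2024), in which agents respond to a subset of the history.

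**Theorem 4.6.** *For every plan $X$, there is an algorithm that is strongly $1$-rational in every $n$-agent game and whose self-play can be coupled with $X$ as follows. Almost surely, if $(x^X_{i,T})_i$ converges to a Nash equilibrium $x^*$, then $z_T\to\bigotimes_ix_i^*$.*

We finally consider *imperfect monitoring*, in which each agent observes all actions but only its own payoff.

**Theorem 4.7.** *Under imperfect monitoring:*

1. *There is an algorithm that is strongly $n$-rational, and hence $n$-rational, in every $n$-agent game.*
2. *If $c<n(1-1/m)^{n-1}$, no algorithm is strongly $c$-rational in all $n$-agent games with $m$ actions per agent.*

*Hence $n$ is the best constant for strong rationality over all finite games.*

Theorem 4.6 of Bajaj et al. (2024) states that no constant is achievable under imperfect monitoring. Its proof assumes that self-play converges to the equilibrium of the stage game. Part 1 shows that such an assumption is needed. We claim the lower bound in part 2 only for strong rationality.

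## 5. Numerical Examples

The following values are exact calculations.

Suppose that two agents have two actions each, and that both receive $10$ if their actions differ and $1$ otherwise. With ties broken toward action 1, FP alternates between $(1,1)$ and $(2,2)$ and pays $1$. Here $v_i^p=10$ and $v_i=5.5$, so (1) fails even with the mixed minimax value. On a block of four rounds, the construction in Lemma 4.2 returns each of the four profiles once. Each agent still uses each action twice, and its average payoff becomes $5.5$.

Next take the game in Appendix B with $k=100$. RM pays both agents $3$, and both pure minimax values equal $2$. Every algorithm that $\delta$-follows RM with $\delta\le1/204$ has rationality ratio at least $202/21>9$. Algorithm $\mathsf R(\mathrm{RM})$ also pays both agents $3$, and no deviation earns more.

## 6. Conclusion

Fictitious play and regret matching have perfectly rational versions in all two-agent and polymatrix games. The first needs a small reordering of its actions, and the second needs joint control of $O(\sqrt T)$ random bits in $T$ rounds. In general games, sustainability determines exactly which dynamics a strongly $1$-rational algorithm can reproduce.

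The results concern undiscounted payoffs, and the regret bounds concern self-play. Algorithm 3 uses the exact conditional laws of the milestones, and we do not claim that these can be computed efficiently. Efficient sampling, deviations by coalitions, and the best constant under imperfect monitoring for the original ratio are left open.

## 7. Impact Statement

This work is theoretical. It may help in designing learning systems that participants cannot exploit. The same enforcement methods could also sustain collusion between algorithms.

## Appendix

### A. Proof of Theorem 3.1

We may take $D$ to be an integer. Fix $\epsilon\in(0,1/2)$ and $m\ge2D+2$. Choose $1\ge f(1)>\dots>f(m)>0$ with $f(k)>1-\epsilon$ for $k<m-2D$ and $f(k)<\epsilon$ for $k\ge m-2D$. Extend $f$ to $\mathbb Z$ with period $m$. Both agents have $m$ actions, and

$$R_1(a,b)=f(a-b),\qquad R_2(a,b)=f(b-a).$$

Under FP, both agents cycle through $1,2,\dots,m$. Indeed, at the start and after each full cycle all actions tie, so both play $1$. After the further actions $1,\dots,j$, with $j<m$, action $a$ has gained $f(a-1)+\dots+f(a-j)$. This sum is uniquely maximized when its terms are $f(j),\dots,f(1)$, that is, at $a=j+1$.

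An agent that plays uniformly earns the mean of $f$ against any opponent. This mean is at least

$$u=(1-\epsilon)\Big(1-\frac{2D+1}{m}\Big).$$

For part 1, take $D=0$ and $m=2$. An algorithm that reproduces FP pays $f(0)<\epsilon$. Its ratio is at least $(1-\epsilon)/(2\epsilon)$, which exceeds $c$ for small $\epsilon$.

For part 2, consider any round after $t_0$ in a $D$-rearrangement. The two actions differ modulo $m$ by some $k$ with $|k|\le2D$. One of $k$ and $-k$ lies in $[-2D,0]$, so the two payoffs sum to at most $1+\epsilon$. Some agent therefore has self-play value at most $(1+\epsilon)/2$. Its ratio is at least $2u/(1+\epsilon)$, which tends to $2$ as $\epsilon\to0$ and $m\to\infty$. ∎

### B. Proof of Theorem 3.2

Let $k\ge2$. Agent 1 has actions $1,\dots,k,\star$, and agent 2 has actions $1,\dots,k$. For $j,b\le k$, set

$$R_1(j,b)=1,\quad R_1(\star,b)=2+k\mathbf 1\{b=1\},\quad R_2(j,b)=1+\mathbf 1\{b=j\},\quad R_2(\star,b)=3.$$

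Then $v_1^p=v_2^p=2$ and $M=k+2$.

As long as agent 1 has played only $\star$, no regret is positive and RM plays uniformly. Let $(j,b)$ be the first profile with $j\ne\star$. It occurs almost surely and is uniform on $\{1,\dots,k\}^2$. From then on, $\star$ is agent 1's only action with positive regret, so agent 1 plays it forever and agent 2's regrets stop changing. If $b\ne j$, agent 2 plays $j$ forever. If $b=j$, it plays uniformly forever.

By symmetry, the limiting frequency of agent 2's action 1 has expectation $1/k$. Hence RM has value $3$ for both agents. Let $E$ be the event that agent 1's first action is $1$, so that $\mathbb P(E)=1/(k+1)$. Given $E$, agent 1's expected limiting payoff is at least $2+k(1-1/k)=k+1$.

Let $\mathcal A$ $\delta$-follow RM with $\delta=1/(2M)$. Ignore its initial fixed sequence, which does not affect the limits. The expectation of a variable with values in $[0,M]$ differs by at most $1/2$ between the two laws. In self-play of $\mathcal A$, therefore,

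$$U_1(\mathcal A,\mathcal A)\le\frac72,\qquad 0<\mathbb P(E)\le\frac{3}{2(k+1)},\qquad\liminf_T\mathbb E[\mathbf 1_ER_1(z_T)]\ge\frac12 .$$

Let $\mathcal A'$ play action 1 in the first round after the fixed sequence and otherwise follow $\mathcal A$. Since the agents randomize independently, the resulting law is that of self-play conditioned on $E$. Thus $U_1(\mathcal A',\mathcal A)\ge(k+1)/3$, and the ratio is at least $2(k+1)/21$. This exceeds $c$ for large $k$. ∎

### C. Proof of Lemma 4.1

Fix an agent $i$, a deviation $\mathcal A'$ and a history $h$.

**Case 1: $h$ contains an offence.** Let $j$ be the first offender. In self-play from $h$, all but boundedly many rounds follow $y^j$. Hence $U_i^T(\mathcal A,\mathcal A\mid h)\to R_i(q^j)$, and it suffices to show that

$$\limsup_TU_i^T(\mathcal A',\mathcal A\mid h)\le R_i(q^j). \tag{3}$$

Discard the rounds of $h$ and the minimax rounds triggered during $h$. Their number does not depend on $T$. Afterwards only $i$ can offend. We bound the sum of $R_i(a_t)-R_i(q^j)$ over the remaining rounds up to $T$, where $a_t$ is the profile played.

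- There are at most $1+\log_2T$ ordinary rounds with an offence, because their times at least double.
- At most $K$ obeyed ordinary rounds instruct a profile that has never been played.
- The other ordinary rounds play at most $T$ consecutive terms of $y^j$, starting from a position determined by $h$. Since the averages of $y^j$ converge to $q^j$, these rounds contribute $o(T)$, uniformly in their number.
- In a minimax round, $R_i(a_t)=\tilde R_i(a_t)$ unless $a_t$ is new, which happens at most $K$ times. Given the past, the expectation of $\tilde R_i(a_t)$ is at most the minimax value of $\tilde R_i$. Since $\tilde R_i\le R_i$, this is at most $v_i\le R_i(q^j)$. The past determines whether a round is a minimax round, so these rounds contribute at most $MK$ in expectation.

This proves (3).

**Case 2: $h$ contains no offence.** We compare the deviation with an obedient run of the script on the same bits.

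For $t>|h|$, let $\xi_t$ be the outcome of the toss if round $t$ is a toss, and an additional independent fair bit otherwise. For $t\le|h|$, let $\xi_t$ be the toss outcome in $h$, or $0$ if there was no toss. Let $\mathcal F_t$ be generated by the play and the bits through round $t$. In every toss after $h$, an agent other than $i$ flips an independent fair coin. Thus $\xi_t$ is fair given $\mathcal F_{t-1}$ for every $t>|h|$. It follows that, for $s\ge|h|$, the bits after round $s$ are independent, fair, and independent of $\mathcal F_s$.

Run exploration and the script without offences, using $\xi_t$ whenever this run calls for a toss in round $t$. Let $Z_T(a)$ be the number of rounds up to $T$ in which it instructs $a$, divided by $T$. Then $1-\|Z_T\|_1$ is its fraction of tosses.

Fix $s\ge|h|$ and the values of $\xi_1,\dots,\xi_s$. Some self-play history $h'$ of length $s$ and positive probability has the same toss outcomes as this run. The conditional law of $Z_T$ given $\mathcal F_s$ is its law in self-play given $h'$. The expected fraction of tosses given $h'$ tends to zero, because $h'$ has positive probability. Hence $\mathbb E[Z_T\mid\mathcal F_s]$ differs by $o(1)$ from the self-play expectation of $z_T$ given $h'$. By sustainability, all its limit points lie in $C$. The definition of $q^i$ now gives

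$$\liminf_T\mathbb E[R_i(Z_T)\mid\mathcal F_s]\ge R_i(q^i). \tag{4}$$

Taking $s=|h|$ in the same comparison gives $\mathbb E\|Z_T\|_1\to1$ and $U_i^T(\mathcal A,\mathcal A\mid h)=\mathbb ER_i(Z_T)+o(1)$.

Let $z_T$ refer to play under the deviation, and put $\Gamma_T=R_i(z_T)-R_i(Z_T)$, so that $|\Gamma_T|\le M$. We must show that $\limsup_T\mathbb E\Gamma_T\le0$. Let $\tau$ be the round of agent $i$'s first offence.

On $\{\tau=\infty\}$, actual play agrees with every instruction of the obedient run. There $\Gamma_T\le M(1-\|Z_T\|_1)$, and this bound has expectation $o(1)$.

For finite $s$, the event $\{\tau=s\}$ is a finite union of atoms of $\mathcal F_s$. On each atom, (3) with $j=i$ and (4) give $\limsup_T\mathbb E[\Gamma_T\mid\mathcal F_s]\le0$.

Consequently, for every $S$,

$$\limsup_T\mathbb E\Gamma_T\le M\,\mathbb P(S<\tau<\infty).$$

The right side tends to zero as $S\to\infty$. ∎

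### D. Proof of Lemma 4.2

Let $g_i^t(b)=\Phi_i^t-W_i^t(b)\ge0$. This gap grows by at most $M$ per round, and $g_i^{t-1}(X_{i,t})=0$. For an interval $J$ of rounds ending at $s$, let $S_i(J)$ be the set of actions that agent $i$ uses in $J$, and put

$$d(J)=\sum_i(|S_i(J)|-1),\qquad\gamma(J)=\max_i\max_{b\in S_i(J)}g_i^s(b).$$

If each agent uses all of $S_i(J)$ within the last $\ell$ rounds of $J$, then

$$\gamma(J)\le M\ell. \tag{5}$$

**Step 1: Partition.** We claim that, for every integer $e\ge1$, an interval $J$ with $d(J)\le e$ can be partitioned into intervals whose values of $\gamma$ sum to at most $2eM|J|^{1-1/e}$.

Let $e=1$. If $d(J)=0$, then (5) gives $\gamma(J)\le M$. Otherwise one agent $i$ uses two actions $b,b'$, and the other agents' actions are constant. The difference $W_i^t(b)-W_i^t(b')$ then changes by the same amount in each round of $J$.

- If this amount is zero, the difference itself is zero, because each action is a best reply at some time. One of the two actions is used in the last round, so $\gamma(J)\le M$.
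- Otherwise the difference is strictly monotone, so agent $i$ switches only once. Then $J$ splits into two intervals of constant play, each with $\gamma\le M$.

Now let $e\ge2$ and $\ell=\lceil|J|^{1-1/e}\rceil$. Start with $P=J$. While $|P|>\ell$ and the last $\ell$ rounds $Q$ of $P$ satisfy $d(Q)\le e-1$, remove $Q$ from $P$ and partition $Q$ by the induction hypothesis.

When this stops, either $|P|\le\ell$ or $d(Q)=e$. In the latter case, $Q$ contains every action used in $J$. In both cases (5) gives $\gamma(P)\le M\ell\le2M|J|^{1-1/e}$, and we keep $P$ as one piece. The removed intervals contribute at most

$$\frac{|J|}{\ell}\cdot2(e-1)M\ell^{1-1/(e-1)}=2(e-1)M|J|\,\ell^{-1/(e-1)}\le2(e-1)M|J|^{1-1/e}.$$

This proves the claim. Apply it to $I$ with $e=d$.

**Step 2: Regrouping.** For a piece $J=\{s'+1,\dots,s\}$, let $x_{i,J}$ be agent $i$'s action frequencies in $J$, and put $\mu_J=|J|\bigotimes_ix_{i,J}$. This vector has the same action counts as $X$ on $J$. Because the game is polymatrix,

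$$R_i(\mu_J)=\sum_{b\in S_i(J)}x_{i,J}(b)\big(W_i^s(b)-W_i^{s'}(b)\big)\ge\Phi_i^s-\gamma(J)-\Phi_i^{s'}.$$

Summing over the pieces, $\mu=\sum_J\mu_J$ satisfies

$$R_i(\mu)\ge\Phi_i^{r+L}-\Phi_i^r-2dML^{1-1/d}\qquad\text{for all }i.$$

**Step 3: Rounding.** Round each entry of $\mu$ down. This removes an integer total mass $k<K$ and costs each agent at most $MK$. Each agent's missing action counts are nonnegative integers that sum to $k$. Combine the missing actions into $k$ profiles in any way, and add these to obtain $\nu$. Since payoffs are positive, the addition lowers no agent's total. ∎

### E. Proof of Theorem 4.3

Let $Y$ be the sequence instructed after exploration.

**Part 2.** In block $k$, each agent's actions in $Y$ are a permutation of its actions in $X$. An index $t$ in this block moves by at most $L_k-1\le\omega(t_k)\le\omega(t)$. So self-play is an $\omega$-rearrangement with $t_0=K$.

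The frequency bound is trivial for $T\le K$. Otherwise, let $T-K$ lie in block $k$. Agent $i$'s action counts at time $T$, both in self-play and in $X$, dominate its counts in $X$ at time $t_k-1$. Each has excess mass $T-t_k+1\le K+L_k$. Their distance is therefore at most $2(K+L_k)\le2(K+1+\omega(T))$.

**Part 3.** At the end of block $k$, the sequences $Y$ and $X$ have the same action counts. The best fixed action of agent $i$ therefore earns $\Phi_i^{t_{k+1}-1}$ against $Y$. Summing Lemma 4.2 over the blocks bounds the regret of $Y$ at that time by

$$B_k=M\sum_{l\le k}\big(2dL_l^{1-1/d}+K\big).$$

Suppose that a prefix of block $k$ ends with the mark $\lambda$. It contains each profile $a$ between $\lambda\nu(a)-1$ and $\lambda\nu(a)$ times. The count vector of $Y$ is then within distance $K$ of a convex combination of its values at the two ends of the block. By convexity and the Lipschitz bound, the regret of $Y$ within block $k$ is at most $B_k+MK$. Exploration adds at most $MK$.

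Let $L(t)$ be the length of the block containing $t$. Since $L_k\le t_k$, we have $L(t)\ge\min\{t/2,\omega(t/2)\}\to\infty$, and every block that starts by time $T$ ends by time $2T$. Thus the self-play regret at time $T$ is at most

$$2MK+M(2d+K)\sum_{t\le2T}L(t)^{-1/d}.$$

This is $o(T)$. For $\omega(t)=t^\beta$ it is $O(T^{1-\beta/d})$, because $\beta\le1<d$.

**Part 1.** Self-play is deterministic and has no tosses. It is sustainable by part 3 and (2), so Lemma 4.1 applies. ∎

### F. Proof of Theorem 4.4

We first show that sustainability is preserved by reproduction.

**Lemma F.1.** *Let $X$ and $Y$ be random sequences on one probability space, with $\|z_T^X-z_T^Y\|_1\to0$ almost surely. If $X$ is sustainable, then so is $Y$.*

*Proof.* Let $E$ be any event, and put $G_T=R_i(z_T^X)-v_i$, so that $|G_T|\le M$. Let $f=\mathbb P(E\mid X)$ and $f_s=\mathbb P(E\mid X_1,\dots,X_s)$. Each $f_s$ is a finite nonnegative combination of indicators of prefixes of $X$. Sustainability gives $\liminf_T\mathbb E[f_sG_T]\ge0$. Hence

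$$\liminf_T\mathbb E[\mathbf 1_EG_T]=\liminf_T\mathbb E[fG_T]\ge-M\,\mathbb E|f-f_s|.$$

By martingale convergence, the right side tends to zero as $s\to\infty$. By bounded convergence, we may replace $z_T^X$ by $z_T^Y$ on the left. Now let $E$ specify a prefix of $Y$. ∎

**Part 1.** The interval method returns $a$ with probability $p(a)$. It needs more than $\ell$ tosses only if the dyadic interval of level $\ell$ has a cut point in its interior. This has probability at most $K2^{-\ell}$.

Let $\Lambda_k$ be the number of tosses used to draw $V_k$. Given the earlier tosses, $\Lambda_k$ has uniformly bounded second moment, and its mean is at most

$$\sum_{\ell\ge0}\min\{1,K2^{-\ell}\}\le\kappa:=\log_2K+3.$$

The drawn sequence has the law of the milestones of $X$. We may therefore sample $X$ from its conditional law given these milestones. This is our coupling. Let $Y$ be the sequence of profiles instructed by the script, with exploration and tosses omitted.

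Fix $T$, and put $j_a=\lfloor\sqrt{N_T^X(a)}\rfloor$ and $s=\sum_aj_a^2\le T$. By the Cauchy–Schwarz inequality, $\sum_aj_a\le\sqrt{KT}$. The milestones reached by $X$ up to time $T$ form a prefix of $(V_k)$ that contains each $a$ exactly $j_a$ times. Since $1+3+\dots+(2j-1)=j^2$, it follows that $N_s^Y(a)=j_a^2$.

Both $N_T^X$ and $N_T^Y$ dominate $N_s^Y$ and have total mass $T$. Also $N_T^X(a)-j_a^2\le2j_a$. Therefore

$$\|N_T^X-N_T^Y\|_1\le2(T-s)\le4\sqrt{KT}.$$

Let $e_T$ be the number of exploration rounds and tosses among the first $T$ rounds of self-play. The other rounds play the first $T-e_T$ terms of $Y$. Hence

$$\|N_T-N_T^X\|_1\le4\sqrt{KT}+2e_T. \tag{6}$$

Suppose that, by round $T$, the script has finished playing $k_a$ draws of each profile $a$. Then $\sum_ak_a^2\le T$, so at most $\sqrt{KT}+1$ draws have begun. Thus

$$e_T\le K+\sum_{k\le\sqrt{KT}+1}\Lambda_k.$$

For $T\ge K$, this gives $\mathbb Ee_T\le(1+2\kappa)\sqrt{KT}$. Substituting in (6) gives the stated constant, $6+4\kappa=18+4\log_2K$. For $T<K$, the stated bound is trivial. Finally, the strong law for martingale differences with bounded variances gives $\limsup_r r^{-1}\sum_{k\le r}\Lambda_k\le\kappa$ almost surely. So $e_T=O(\sqrt T)$ almost surely.

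**Part 2.** Assume (a). By part 1 and Lemma F.1, the self-play of $\mathsf R(X)$ is sustainable. Its expected number of tosses is $O(\sqrt T)$, so Lemma 4.1 gives (b). By part 1, (b) implies (c).

Assume (c) for an algorithm $\mathcal A$. After any history, the other agents' mixed actions are determined and independent. By playing a stage best reply to them in every round, agent $i$ earns at least $v_i$ per round in expectation. Strong $1$-rationality therefore gives $\liminf_TU_i^T(\mathcal A,\mathcal A\mid h)\ge v_i$ for every $h$. Thus the self-play of $\mathcal A$ is sustainable, and Lemma F.1 gives (a).

If $X$ is deterministic, sustainability says only that $\liminf_TR_i(z_T^X)\ge v_i$ for all $i$. If $\mathcal A$ reproduces $X$, this lower limit equals $U_i(\mathcal A,\mathcal A)$. The same deviation, started from the empty history, shows that perfect rationality implies (a). ∎

### G. Proof of Theorem 4.5

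We recall the standard regret bound for RM. Let $\rho^t$ be agent $i$'s vector of cumulative regrets, and let $r^{t}=\rho^{t}-\rho^{t-1}$. The RM probabilities are proportional to $\rho_+^{t-1}$ whenever this vector is nonzero. Hence $\langle\rho_+^{t-1},r^t\rangle$ has conditional mean zero. Moreover,

$$\|\rho_+^t\|_2^2\le\|\rho_+^{t-1}+r^t\|_2^2\le\|\rho_+^{t-1}\|_2^2+2\langle\rho_+^{t-1},r^t\rangle+m_iM^2.$$

Taking expectations and summing, the positive part of the regret at time $T$ has expectation at most $M\sqrt{m_iT}$.

Conditioning on a prefix of positive probability increases this bound by at most a constant factor. By (2), RM is therefore sustainable in every polymatrix game. Theorem 4.4 gives parts 1 and 2. Part 3 follows from the bound just proved, the Lipschitz property of regret, and $\mathbb E\|N_T-N_T^X\|_1=O(\sqrt T)$. ∎

### H. Proof of Theorem 4.6

Let $p_t$ be the Euclidean projection of $\bigotimes_ix_{i,t}^X$ onto $C$. Define a plan $X'$ by drawing $X'_t$ from $p_t$, independently over $t$ given $X$. By the strong law, almost surely

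$$\Big\|z_T^{X'}-\frac1T\sum_{t\le T}p_t\Big\|_1\to0.$$

Since $C$ is convex and closed, $\liminf_TR_i(z_T^{X'})\ge v_i$ almost surely. By Fatou's lemma, $X'$ is sustainable in every game. Theorem 4.4 shows that $\mathsf R(X')$ is strongly $1$-rational and reproduces $X'$ in every game. Extend that coupling by sampling $X$ from its conditional law given $X'$.

If the marginals of $X$ converge to a Nash equilibrium $x^*$, then $\bigotimes_ix_i^*\in C$. By continuity of the projection, $p_t\to\bigotimes_ix_i^*$. Almost surely on this event, $z_T^{X'}$ and $z_T$ have the same limit. ∎

### I. Proof of Theorem 4.7

**Part 1.** The algorithm runs in epochs of predetermined length. Epoch $k$ has three steps.

1. The agents play through all $K$ profiles.
2. In $\lceil\log_2K\rceil$ rounds, each agent uses actions 1 and 2 to spell out a profile at which it has received its highest payoff so far. An invalid message is read as the first profile.
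3. Each of the $n$ announced profiles is played $k$ times.

Start from any history. In every later full epoch of self-play, agent $i$ announces a maximizer of $R_i$. It thus earns at least $k\max_aR_i(a)$ in epoch $k$, which has $nk+O(1)$ rounds. The epoch in progress at time $T$ has length $o(T)$. Hence

$$\liminf_TU_i^T(\mathcal A,\mathcal A\mid h)\ge\frac1n\max_aR_i(a).$$

No deviation earns more than $\max_aR_i(a)$ per round, so the algorithm is strongly $n$-rational.

**Part 2.** We may assume $c>0$. Choose $\epsilon>0$ so that

$$\eta:=n(1-1/m)^{n-1}-c(1+n\epsilon)>0.$$

For each $\theta\in A$, define a game by

$$R_i^\theta(a)=\epsilon+\mathbf 1\{a_i=\theta_i\text{ and }a_j\ne\theta_j\text{ for all }j\ne i\}.$$

At any profile, at most one of these indicators equals one. The agents' payoffs therefore sum to at most $1+n\epsilon$.

Fix an algorithm $\mathcal A$, and let $\mathcal A_i^\theta$ be the deviation in which agent $i$ always plays $\theta_i$. Under this deviation, every other agent receives $\epsilon$ in every round. Their observations reveal nothing about $\theta_{-i}$, so the law of their actions does not depend on it. Averaged over a uniform $\theta$, the deviator's expected payoff in each round is thus $\epsilon+(1-1/m)^{n-1}$.

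It follows that, for every $T$ and the empty history,

$$\frac1K\sum_{\theta\in A}\sum_i\big[U_i^T(\mathcal A_i^\theta,\mathcal A)-c\,U_i^T(\mathcal A,\mathcal A)\big]\ge\eta,$$

where each bracket is evaluated in the game $R^\theta$. There are finitely many pairs $(\theta,i)$, so for one of them the bracket is at least $\eta/n$ for infinitely many $T$. Hence $\mathcal A$ is not strongly $c$-rational in that game. ∎
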